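# The Price of an Unknown Horizon in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bandit algorithms are tuned to a known horizon and then made anytime by restarting. Restarts inflate regret, and we determine how much of this loss is unavoidable. For a single criterion, such as Bayesian or minimax regret, the price of an unknown horizon is exactly $e$: randomised restarts always achieve this factor, and on one Gaussian bandit problem no policy does better. For two criteria the price is unbounded. We construct a problem on which fixed-horizon policies have $O(\sqrt T)$ worst-case regret and $O(\log T)$ regret on every instance, while every anytime policy with $O(\sqrt T)$ worst-case regret pays $\Omega(\log^2T)$ on one fixed instance. Hence no general conversion preserves both rates, which answers a question of Besson and Kaufmann in the negative. The optimal factor for preserving all instance-wise bounds together is $\Theta(\log T/\log\log T)$. With only $K$ arms, replaying stored rewards achieves the factor $O(K^3\log\log T)$.

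## 1 Introduction

Sequential experiments often run for a length of time that is not fixed in advance. Many policies nevertheless take the horizon as an input, including explore-then-commit rules and the exact Bayes and minimax policies. The usual remedy is the doubling trick: guess a horizon, run the policy, and restart with a larger guess.

The right sequence of guesses depends on the bound to be kept. Geometric growth keeps a $\sqrt T$ bound but turns $\log T$ into $\log^2T$. Repeated squaring keeps a $\log T$ bound. Besson and Kaufmann (2018) analysed both schedules and left open whether the second also keeps minimax bounds, so that one trick would serve both purposes. A more basic question lies behind theirs. Restarts discard data and ignore the structure of the problem. Could a better conversion avoid their losses?

We show that in general it cannot. The obstruction comes from *probes*, arms that are never optimal but help to identify the instance. A learner who knows the horizon pays for the probe suited to that horizon. An anytime learner must also pay for probes suited to shorter horizons, and their observations do not resolve the alternatives that matter later.

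Our results are as follows.

(i) For one criterion with optimal fixed-horizon value $V(T)\to\infty$, the largest possible value of
$$\inf_\pi\ \limsup_{T\to\infty}\ \frac{\text{regret of }\pi\text{ at time }T}{V(T)}$$
is exactly $e$. This holds for both Bayesian and minimax regret.

(ii) Worst-case regret $O(\sqrt T)$ and instance-wise regret $O(\log T)$ can be jointly attainable with a known horizon and unattainable without it. We find the optimal trade-off for every polylogarithmic slack of integer degree in the worst-case bound.

(iii) With $K$ arms, a black-box conversion keeps every instance-wise bound up to a factor $O(K^3\log\log T)$.

The lower bounds apply to all policies and use unit Gaussian noise and bounded means. They concern structured problems with countably many arms. Result (iii) shows that a growing number of arms is necessary for a loss as large as that in (ii).

## 2 Related Work

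**Doubling tricks.** Restarting is classical (Cesa-Bianchi and Lugosi, 2006). The closest work is Besson and Kaufmann (2018), whose deterministic schedules lose factors of about $3.33$ for $\sqrt T$ bounds and $4$ for $\log T$ bounds. Their negative results concern particular restart schedules. Ours also cover policies that reuse data or are designed from scratch.

**Anytime algorithms for specific problems.** For unstructured bandits, anytime policies can be both minimax and asymptotically optimal (Garivier et al., 2022). For prediction with experts, an unknown horizon can cost a constant factor (Luo and Schapire, 2014), and Harvey et al. (2020) found the exact constant for two experts. We determine the largest price over stochastic bandit problems.

**Online bidding.** The optimal randomised ratio for online bidding is $e$ (Chrobak et al., 2008), and randomised doubling gives the same upper bound for multislope ski rental (Lotker et al., 2012). Proposition 1 applies this known technique to regret, and Lemma 9 is a fractional version of the bidding lower bound. The new step is to force the bidding constraints on every policy in a noisy bandit problem, where evidence is divisible and accumulates.

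**Informative arms and replay.** Suboptimal but informative arms appear in Lattimore and Szepesvári (2017) and Russo and Van Roy (2018). Chen (2026) combines a default action, a rare-mode action and a dominated probe to separate information-directed sampling from Thompson sampling. Our problems use these three kinds of arm at infinitely many scales. Feeding stored rewards to a simulated learner is also an existing device (Joulani et al., 2013; Banerjee et al., 2022). Section 6 adds a vote among independent simulations.

## 3 Setup

A *problem* consists of a countable set of arms and a known set $\Theta$ of instances. Under $\theta\in\Theta$, arm $a$ yields independent, identically distributed rewards with mean $\mu_\theta(a)$ and finite gap $\Delta_\theta(a)=\sup_b\mu_\theta(b)-\mu_\theta(a)$. Policies may randomise. The regret is
$$R_\theta(\pi,T)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(a_t).$$
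A problem is *Gaussian* if all rewards are normal with variance one and means in $[-1,1]$.

A *fixed-horizon family* $(A_H)_{H\ge1}$ has one policy for each horizon. An *anytime policy* is a single policy evaluated at all horizons. A set $\mathcal P$ of priors defines a *criterion* and its fixed-horizon value:
$$\mathcal C(\pi,T)=\sup_{\nu\in\mathcal P}\int R_\theta(\pi,T)\,d\nu(\theta),\qquad V(T)=\inf_\pi\mathcal C(\pi,T).$$
One prior gives Bayesian regret, and the set of all priors gives minimax regret. The function $V$ is nondecreasing.

A positive function $f$ on the positive integers is *regular* if $f(T)$ is nondecreasing and $f(T)/T$ is nonincreasing. Examples are $\sqrt T$ and $1+\log T$. Logarithms are natural unless a base is shown.

## 4 Regret Bounds for Restart Schedules

A restart schedule runs $A_{H_1},A_{H_2},\dots$ in turn, each from scratch and for its full horizon. We record what such schedules achieve, so that Section 5 can match these bounds. Appendix A contains the proofs.

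**Proposition 1 (One criterion).** Let $f$ be positive, nondecreasing and unbounded, and suppose $\mathcal C(A_H,H)\le f(H)$ for all $H$. A randomised restart schedule satisfies $\mathcal C(\pi,T)\le e f(T)$ for all $T$. In particular, if $V(T)\to\infty$, some anytime policy has $\mathcal C(\pi,T)\le e(V(T)+1)$ for all $T$.

This schedule depends on $f$. To keep several bounds at once, one schedule must serve all of them.

**Proposition 2 (Several criteria).**

(a) Suppose $R_\theta(A_H,H)\le f_\theta(H)$ for all $\theta,H$, with each $f_\theta$ regular. The schedule $H_i=i!$ satisfies, uniformly in $\theta$,
$$R_\theta(\pi,T)\le(2+o(1))\frac{\log T}{\log\log T}\,f_\theta(T).$$

(b) Suppose $R_\theta(A_H,H)\le\min\{C\sqrt H,\ C_\theta(1+\log H)\}$ for all $\theta,H$. For each integer $p\ge0$, the schedule $H_i=2^i(i!)^{2p}$ satisfies
$$\sup_\theta R_\theta(\pi,T)=O(\sqrt T\log^pT),\qquad R_\theta(\pi,T)=O_\theta\!\left(\frac{\log^2T}{1+p\log\log T}\right).$$

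## 5 Matching Separations: When No Policy Beats Restarting

Both separations use the same type of problem. We describe it, give a tool for each side of the comparison, and then state the theorems. The proofs are in Appendix B.

### 5.1 Probe Problems

The instances are $\theta\in\{0,1,2,\dots\}$. There is a default arm $a_0$, candidate arms $b_1,b_2,\dots$, and probes $q_1,q_2,\dots$. Rewards are normal with variance one and means
$$\mu_\theta(a_0)=0,\qquad \mu_\theta(b_j)=\begin{cases}\varepsilon_j&\theta=j,\\-g_j&\theta\ne j,\end{cases}\qquad \mu_\theta(q_k)=-\kappa_k-d_{\theta k}.$$
We require $0<\varepsilon_j\le g_j\le1$, $\kappa_k>0$, $d_{0k}=0$, $d_{jk}\ge0$ and $\kappa_k+d_{jk}\le1$. Set $\varepsilon_0=0$. The best mean under $\theta$ is then $\varepsilon_\theta$, every gap is at most $2$, and no probe is ever optimal.

Our fixed-horizon policies use the following test. A *trial of $b_j$ at level $\ell\ge1$* pulls $b_j$ until its rewards $X_1,X_2,\dots$ satisfy $\sum_i(X_i+g_j/2)\le-\ell/g_j$. It may continue forever.

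**Lemma 3 (Trials).** Under $\theta=j$, the trial ends with probability at most $e^{-\ell}$. Under $\theta\ne j$, its expected length is at most $37\ell/g_j^2$.

For the lower bounds, fix a policy and let $z(a,t)$ be its expected number of pulls of $a$ by time $t$ under $\theta=0$. Its evidence against instance $j$ is
$$\mathcal I_j(t)=\tfrac12(g_j+\varepsilon_j)^2z(b_j,t)+\tfrac12\sum_kd_{jk}^2\,z(q_k,t).$$

**Lemma 4 (Required evidence).** Let $x\ge0$ and $\delta\in[0,1]$. If $R_0(\pi,t)\le\delta g_jt/2$ and $R_j(\pi,t)\le e^{-x}\varepsilon_jt/2$, then $\mathcal I_j(t)\ge(1-\delta)x-\log2$.

### 5.2 One Criterion

**Theorem 5 (The price is $e$).** There are a Gaussian problem and a prior such that, for both the Bayesian and the minimax criterion, $V(T)\to\infty$ and every anytime policy satisfies
$$\limsup_{T\to\infty}\frac{\mathcal C(\pi,T)}{V(T)}\ge e.$$

The construction is organised in blocks. Within a block, spending $ck$ on the $k$-th probe rules out the first $k$ alternatives. The evidence required against successive alternatives decreases rapidly. As a result, evidence that suffices against an alternative at one horizon nearly suffices at every later horizon in the block. Lemma 4 then turns any anytime policy into a fractional bidding strategy.

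### 5.3 Two Criteria

**Theorem 6 (The two rates are incompatible).** For each integer $p\ge0$ there is a Gaussian problem with the following properties.

(a) Some fixed-horizon family satisfies $R_\theta(A_H,H)\le\min\{C\sqrt H,\ C_\theta(1+\log H)\}$ for all $\theta,H$.

(b) Every anytime policy with $\sup_\theta R_\theta(\pi,T)=O(\sqrt T\log^pT)$ satisfies
$$R_0(\pi,T)=\Omega\!\left(\frac{\log^2T}{1+p\log\log T}\right).$$

This matches Proposition 2(b) for every $p$. The case $p=0$ rules out any general conversion that keeps both rates. In the construction, probes with large indices cover many alternatives cheaply but slowly. A worst-case guarantee sets a deadline for testing each alternative, so the learner must keep paying for faster probes.

**Corollary 7 (The instance-wise price).** There are a Gaussian problem and regular bounds $f_\theta$, all met by one fixed-horizon family, such that every anytime policy satisfies
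$$\limsup_{T\to\infty}\ \frac{\log\log T}{\log T}\,\sup_\theta\frac{R_\theta(\pi,T)}{f_\theta(T)}>0.$$

Thus the factor in Proposition 2(a) has the optimal order.

## 6 Replay Voting: A Conversion for Finitely Many Arms

With a fixed number of arms, policies for different horizons must draw on the same sources of information, so stored rewards become useful. Replay alone leaves a difficulty. Its cost depends on the largest demand for each arm over many horizons, while the hypothesis controls only the expected demand at each horizon. We control the largest demand by a vote.

**The policy.** Let there be $K$ arms. Run stages $\ell=2,4,8,\dots$, starting each with $K\ell$ empty data stores. A *batch* pulls one arm $K\ell$ times and adds one reward to each store. Stage $\ell$ has $2^{2^\ell-1}$ batches, and its $n$-th batch is chosen as follows.

1. Set $H=2^{\lceil\log_2n\rceil}$.
2. Simulate $A_H$ on each store, using an independent random seed fixed for that store and that $H$. Answer its $u$-th request for an arm with the $u$-th stored reward of that arm.
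3. Each store votes for the first arm whose request cannot be answered. Such an arm exists because the store holds only $n-1<H$ rewards.
4. Use the batch on an arm with the most votes.

**Theorem 8 (Replay bound).** Suppose $R_\theta(A_H,H)\le f_\theta(H)$ for all $\theta,H$, with each $f_\theta$ regular. Replay voting satisfies
$$R_\theta(\pi,T)\le32e\,K^3\log_2\log_2(T+3)\,f_\theta(T)\qquad\text{for all }\theta,T.$$

The conversion needs no knowledge of the bounds $f_\theta$ or the instance class, and it makes no tail assumption on the rewards. The proof is in Appendix C.

## 7 Conclusion

Over general stochastic bandit problems, suitably scheduled restarts are an optimal way to remove the horizon. The price is $e$ for one criterion and $\Theta(\log T/\log\log T)$ for all instance-wise bounds together, and two criteria already force the latter. With a fixed number of arms, data reuse lowers the price to $O(\log\log T)$. We do not know whether this last bound is tight.

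## Appendix A Proofs from Section 4

Gaps are nonnegative, so the regret of a restart schedule at time $T$ is at most the sum of the full regrets of the runs begun by then.

### A.1 Proof of Proposition 1

Let $H(x)=\max\{H:f(H)\le x\}$, with $H(x)=0$ if $x<f(1)$. Draw $U$ uniformly from $[0,1)$ and put $x_i=e^{i+U}$ for $i\in\mathbb Z$. Use the positive horizons $H(x_i)$ in increasing order of $i$.

The first $x_i\ge f(T)$ has $H(x_i)\ge T$ and $x_i<ef(T)$. Hence only runs with $x_i<ef(T)$ begin by time $T$. For every prior in $\mathcal P$, the expected regret is at most
$$\mathbb E\sum_ix_i\mathbf 1\{x_i<ef(T)\}=\int_{-\infty}^{1+\log f(T)}e^u\,du=ef(T).$$
For the last assertion, take $f=V+1$. ∎

### A.2 Proof of Proposition 2

Let $T\ge2$ and let $I$ be the first index with $H_I\ge T$.

(a) Each of the first $I-1$ runs costs at most $f_\theta(T)$. Since $H_I\le IT$, regularity bounds the last by $If_\theta(T)$. Stirling's formula gives $I=(1+o(1))\log T/\log\log T$.

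(b) Here $H_I\le2I^{2p}T$ and $I=O(\log T/(1+p\log\log T))$. The horizons at least double, so $\sum_{i\le I}\sqrt{H_i}=O(I^p\sqrt T)$. Also $\sum_{i\le I}(1+\log H_i)=O(I\log T)$. ∎

## Appendix B Proofs from Section 5

### B.1 Trials, evidence and screens

*Proof of Lemma 3.* Write $g=g_j$ and $S_n=\sum_{i\le n}(X_i+g/2)$. Under $\theta=j$ the increments have mean at least $g/2$, so $e^{-gS_n}$ is a nonnegative supermartingale starting at one. It reaches $e^\ell$ with probability at most $e^{-\ell}$.

Under $\theta\ne j$ the increments have mean $-g/2$. For $n\ge4\ell/g^2$,
$$\mathbb P(S_n>-\ell/g)\le\mathbb P(S_n>-ng/4)\le e^{-ng^2/32}.$$
The expected length is therefore at most $4\ell/g^2+1+32/g^2\le37\ell/g^2$. ∎

*Proof of Lemma 4.* We use the standard change of measure (Garivier et al., 2019). By the chain rule, $\mathcal I_j(t)$ is the relative entropy of the $t$-round history under instance $0$ with respect to instance $j$. Data processing gives, for any event $E$ in that history,
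$$\mathcal I_j(t)\ge\mathbb P_0(E)\log\frac1{\mathbb P_j(E)}-\log2.$$
Let $E$ be the event that $b_j$ is pulled at most $t/2$ times. Under instance $0$, the gap of $b_j$ is $g_j$, so $\mathbb P_0(E)\ge1-\delta$. Under instance $j$, every other arm has gap at least $\varepsilon_j$, so $\mathbb P_j(E)\le e^{-x}$. ∎

**Screens.** A screen is specified by a probe $q_k$, a sample size $N$ and a threshold. It pulls $q_k$ until that arm has been pulled at least $N$ times in total, and computes the mean $\bar X$ of its first $N$ rewards. It raises an *alarm* if $-\kappa_k-\bar X$ is at least the threshold. This statistic has law $\mathcal N(d_{\theta k},1/N)$, so a deviation of size $x$ in a given direction has probability at most $e^{-Nx^2/2}$.

Our fixed-horizon policies visit finitely many candidates in increasing order. Each candidate is either tried directly, or screened and tried only after an alarm. When the list is exhausted, the policy plays $a_0$. If the true instance $j$ is on the list, a *miss* means that its screen raises no alarm or its trial ends. Without a miss, the policy stays on $b_j$ once it reaches it.

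We may generate an independent reward sequence for each arm in advance. Whether a trial starts depends only on the sequences of other arms. By Lemma 3, a trial of $b_i$ at level $\ell$ under $\theta\ne i$ thus contributes regret at most
$$\mathbb P_\theta(\text{the trial starts})\cdot37\ell\,(g_i+\varepsilon_\theta)/g_i^2.\tag{1}$$
Stopping at the horizon can only reduce these costs.

### B.2 Fractional bidding

**Lemma 9.** Let $n\ge3$ and $h_n=\sum_{i\le n}1/i$. For $j,k\in\{1,\dots,n\}$, let $y_k(j)\ge0$ be nondecreasing in $j$. Suppose that for every $j$,
$$\sum_{k\ge j}y_k(j)\ge\beta>0,\qquad\sum_kk\,y_k(j)\le\rho j.$$
Then $\rho\ge e\beta(h_n-1)/(h_n+1)$.

*Proof.* We use only the constraints with $j\ge2$, and so may reset $y_k(1)=0$. Put $v_{sk}=y_k(s)-y_k(s-1)\ge0$ and $Y_s=\sum_kk\,y_k(s)$. For $2\le s\le k$,
$$\sum_{j=s}^k\frac1j\le\log\frac k{s-1}\le\frac k{e(s-1)}.$$
Weighting the first constraint by $1/j$ and summing over $j\ge2$ gives
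$$\beta(h_n-1)\le\sum_{2\le s\le k\le n}v_{sk}\sum_{j=s}^k\frac1j\le\frac1e\sum_{s=2}^n\frac{Y_s-Y_{s-1}}{s-1}.$$
The last sum equals
$$\sum_{s=2}^{n-1}\frac{Y_s}{s(s-1)}+\frac{Y_n}{n-1},$$
which is at most $\rho(h_{n-1}+1)$. ∎

### B.3 Proof of Theorem 5

*Step 1 (construction).* Use the prior $\nu(\theta)=2^{-\theta-1}$. Split the positive indices into consecutive blocks of sizes $n=5,6,\dots$. The shift $d_{jk}$ is zero when $j$ and $k$ lie in different blocks.

We define the blocks inductively, and use local indices $j,k\in\{1,\dots,n\}$ within block $n$. Put $\delta=1/n$ and $\Lambda=4n^2$. For a large integer $c$, define
$$L_j=\Lambda^{n-j+1}\log c,\qquad T_0=c^2,\qquad T_j=T_{j-1}e^{L_j},$$
$$\varepsilon_j=\frac1{T_{j-1}},\qquad g_j=\frac1c,\qquad\kappa_k=\frac12,\qquad d_{jk}^2=\frac{L_j}{ck}\mathbf 1\{j\le k\}.$$
The $T_j$ are integers. We take $c$ larger than every horizon of the earlier blocks. We also take it large enough for $d_{jk}\le1/2$ and for the estimates below. These requirements depend only on $n$ and the earlier blocks. In Step 2, $O(\cdot)$ and $o(\cdot)$ refer to $c\to\infty$ with those data fixed.

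Every instance after the $k$-th one of this block, including those in later blocks, has $\varepsilon_\theta T_k\le1$. For $j\le k$,
$$\varepsilon_jT_k=e^{L_j+\dots+L_k}\le e^{(1+\delta)L_j}.\tag{2}$$

*Step 2 (a policy for horizon $T_k$).* All trials have level $\ell=\log T_n=O(\log c)$. First try every candidate of the earlier blocks directly. Then screen candidates $j=1,\dots,k$ of this block, using probe $q_k$, the common sample size $N=\lceil2ck(1+2\delta)^2\rceil$, and thresholds $\delta d_{jk}$.

Under instance $j\le k$, the miss probability is at most
$$e^{-(1+2\delta)^2(1-\delta)^2L_j}+e^{-\ell}\le e^{-(1+\delta)L_j}+1/T_n\le2/c.\tag{3}$$
If $\theta=0$ or $\theta$ comes after candidate $i\le k$, then $d_{\theta k}\le\Lambda^{-1/2}d_{ik}=\delta d_{ik}/2$. Screen $i$ then raises an alarm with probability at most
$$e^{-N\delta^2d_{ik}^2/8}\le e^{-\delta^2L_i/4}\le1/c.\tag{4}$$

Suppose first that $\theta$ lies in an earlier block. The trials before its own cost $O(\log c)$. Its own trial ends with probability at most $1/T_n$, which adds at most $2$.

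For every other $\theta$ we have $\varepsilon_\theta\le c^{-2}$, and the regret has four parts.

- Trials from earlier blocks cost $O(\log c)$.
- The probe costs at most $N(\tfrac12+d_{\theta k}+\varepsilon_\theta)=(1+2\delta)^2ck+o(c)$.
- Each wrong trial in this block starts with probability at most $2/c$, by (3) and (4). By (1), these trials cost $O(\log c)$ in total.
- The default arm costs at most $2$. If $\theta$ is on the list, this follows from (2) and the middle bound in (3). Otherwise $\varepsilon_\theta T_k\le1$.

For large $c$, the regret is therefore at most $\delta c$ on earlier blocks and at most $(1+5\delta)ck$ on all other instances.

*Step 3 (the fixed-horizon value).* Put $w=1$ for the minimax criterion and $w=\nu(0)=1/2$ for the Bayesian one. The prior mass of blocks $n,n+1,\dots$ tends to zero. Hence there is a sequence $\eta_n\to0$ such that, in block $n$,
$$V(T_k)\le(1+\eta_n)\,w\,ck\qquad(1\le k\le n).\tag{5}$$

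To see that $V(T)\to\infty$, consider the first nonzero instance. Only finitely many arms distinguish it from instance $0$, and each has a positive gap under instance $0$. The evidence against it is thus at most a constant times $R_0$. If $V$ were bounded, near-optimal policies would have bounded regret on both instances, and bounded evidence, at arbitrarily large horizons. This contradicts Lemma 4.

*Step 4 (the anytime lower bound).* Suppose a policy has $\limsup_T\mathcal C(\pi,T)/V(T)<e$. Since $\mathcal C\ge wR_0$, (5) gives a $\rho<e$ such that, in all sufficiently late blocks,
$$R_0(\pi,T_j)\le\rho cj\qquad(1\le j\le n).\tag{6}$$
If $\nu_{\min}$ is the smallest prior mass in the block, then also $R_j(\pi,T_j)\le3cn/\nu_{\min}$. By the choice of $c$ we may assume that $3cn/\nu_{\min}\le c^2/2$ and $3cn\le\delta g_jT_j/2$.

Since $\varepsilon_jT_j=e^{L_j}$, Lemma 4 applies with $x=L_j-2\log c\ge(1-\delta)L_j$. It gives
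$$\mathcal I_j(T_j)\ge(1-\delta)^2L_j-\log2\ge(1-3\delta)L_j.$$

Define
$$y_k(j)=\frac{\kappa_kz(q_k,T_j)+g_kz(b_k,T_j)}{ck}.$$
These numbers are nondecreasing in $j$, and (6) gives $\sum_kk\,y_k(j)\le\rho j$. For $k\ge j$ we have $\tfrac12d_{jk}^2=L_j\kappa_k/(ck)$. Also $\tfrac12(g_j+\varepsilon_j)^2\le2g_j^2\le L_jg_j/(cj)$. Therefore
$$\mathcal I_j(T_j)\le L_j\sum_{k\ge j}y_k(j).$$
Lemma 9 now gives $\rho\ge e(1-3/n)(h_n-1)/(h_n+1)$. Letting $n\to\infty$ contradicts $\rho<e$. ∎

### B.4 Proof of Theorem 6

*Step 1 (construction).* Constants may depend on $p$. Set
$$\varepsilon_j=2^{-j},\qquad g_j=1/j,\qquad D_k=\min\{k-1,\lceil8p\log_2k\rceil\},\qquad\kappa_k=k\,2^{D_k-2k}.$$
For $j\le k$, put
$$m_{jk}=\max\{k-j,D_k\},\qquad d_{jk}^2=(m_{jk}+1)\,2^{m_{jk}-2k}.$$
For $j>k$, put $d_{jk}=0$. Since $D_k\le m_{jk}\le k-1$, we have $\kappa_k\le1/4$ and $d_{jk}\le1/2$. This is a valid probe problem.

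*Step 2 (the fixed-horizon policy).* Given $H$, let $k=\max\{1,\lceil\log_4H\rceil\}$, so that $H\le4^k\le4H$. Screen candidates $j=1,\dots,k$ with the following parameters.

| Candidates | Probe | Sample size $N_j$ | Trial level $\ell_j$ |
|---|---|---|---|
| Early: $j\le k/4$ | $q_{2j}$ | $16k\,8^j$ | $2k$ |
| Late: $k/4<j\le k$ | $q_k$ | $8\cdot2^{2k-m_{jk}}$ | $m_{jk}+1$ |

The threshold of screen $j$ is $d/2$, where $d$ is the shift of its probe under instance $j$. In both rows $N_jd^2/8\ge\ell_j$; for the first, use $d_{j,2j}^2\ge8^{-j}$. So the alarm probability under instance $0$ is at most $e^{-\ell_j}$, and the miss probability under instance $j$ is at most $2e^{-\ell_j}$. Note also that $k-j+1\le\ell_j\le2k$.

*Step 3 (proof of (a)).* Under instance $0$, the early screens cost at most
$$\sum_{j\le k/4}\kappa_{2j}N_j\le32k\sum_{j\ge1}j\,2^{D_{2j}-j}=O(k),$$
because $2^{D_{2j}}$ grows at most polynomially. The late screens share at most $8\cdot2^{2k-D_k}$ pulls of $q_k$, which cost at most $8k$. By (1), the trials cost at most
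$$37\sum_{j\le k}j\,\ell_je^{-\ell_j}\le37k\sum_{i\ge1}ie^{-i}=O(k).$$
Thus $R_0(A_H,H)=O(k)$.

Under an instance $j>k$, every arm used has the same law as under instance $0$. The regret is $R_0(A_H,H)+\varepsilon_jH=O(2^k)$.

Now let $\theta=j\le k$. The early screens last $O(k\,2^{3k/4})$ rounds in total, and the wrong trials last $O(k^4)$ rounds in expectation. Together they cost $O(2^k)$.

If $j$ is early, a miss contributes at most $2e^{-2k}\cdot2H\le4$. Without a miss, regret arises only from screens $i\le j$ and trials $i<j$, which cost $O_j(k)$. The regret is thus both $O(2^k)$ uniformly in $j$ and $O_j(k)$.

If $j$ is late, it remains to bound the cost of $q_k$ and $a_0$. Write $m=m_{jk}$. Each of $\varepsilon_j$, $\kappa_k$ and $d_{jk}$ is at most $2^{m-k}$, so both arms have gap at most $3\cdot2^{m-k}$. The late sample sizes are nondecreasing in the candidate index, so without a miss these arms are pulled at most $N_j$ times. Their expected number of pulls is at most
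$$N_j+2e^{-m-1}4^k\le10\cdot2^{2k-m}.$$
They therefore cost at most $30\cdot2^k$.

The regret is thus $O(2^k)=O(\sqrt H)$ uniformly in $\theta$. Each fixed $j$ is early for all but finitely many $H$, so its regret is $O_j(1+\log H)$.

*Step 4 (each alternative requires evidence).* Suppose $R_\theta(\pi,t)\le B\sqrt t\,(1+\log t)^p$ for all $\theta,t$. Fix an integer $u_0\ge40$ with $2^{u_0/2}\ge2B$. For a large integer $J$, put
$$u=\lceil2p\log_2(6J)\rceil+u_0,\qquad W=4u,\qquad t_j=4^{j+u}\quad(J<j\le2J).$$
For large $J$ we have $W\le J$, $t_j\le4^{3J}$ and $1+\log t_j\le6J$. Hence every instance satisfies
$$R_\theta(\pi,t_j)\le B(6J)^p\,2^{j+u}\le\tfrac12\,2^{j+3u/2}.$$
The last expression equals $2^{-u/2}\varepsilon_jt_j/2$, and it is at most $g_jt_j/4$. Lemma 4 with $\delta=1/2$ and $x=(u/2)\log2$ gives
$$\mathcal I_j(t_j)\ge(u/4-1)\log2.\tag{7}$$

*Step 5 (distant probes are too slow).* Let $k>j+W$. If $k\le6J$, then $D_k\le W<k-j$. If $k>6J$ and $J$ is large, then $D_k\le2k/3\le k-j$. In both cases $m_{jk}=k-j$.

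These probes are pulled at most $t_j$ times in total by time $t_j$. Their contribution to $\mathcal I_j(t_j)$ is therefore at most
$$\tfrac12\sup_{m>W}(m+1)2^{2u-m}\le\tfrac12(4u+1)2^{-2u}\le1.$$
Probes with $k<j$ contribute nothing. By (7) and $u\ge40$, the arms $b_j,q_j,\dots,q_{j+W}$ contribute at least $u/8$.

*Step 6 (nearby probes are expensive).* For $j\le k\le j+W$ and large $J$, we have $m_{jk}\le W$ and
$$W-D_k\le8p\log_26+4u_0+4.$$
So there is a constant $\Gamma\ge1$, independent of $J$, such that
$$\tfrac12d_{jk}^2\le\frac{\Gamma(W+1)}J\,\kappa_k.$$
Similarly, $\tfrac12(g_j+\varepsilon_j)^2\le2g_j/J$.

Sum the conclusion of Step 5 over $J<j\le2J$, bounding each $z(a,t_j)$ by $z(a,4^{3J})$. Each candidate occurs at most once and each probe at most $W+1$ times. Since $g_j$ and $\kappa_k$ are the gaps under instance $0$,
$$\frac{Ju}8\le\frac{\Gamma(W+1)^2}J\,R_0(\pi,4^{3J}).$$
Thus $R_0(\pi,4^{3J})=\Omega(J^2/u)=\Omega(J^2/(1+p\log J))$. Regret is nondecreasing in time, so (b) follows by taking $J=\lfloor\log_{64}T\rfloor$. ∎

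### B.5 Proof of Corollary 7

Use Theorem 6 with $p=1$, $f_0(T)=C_0(1+\log T)$, and $f_\theta(T)=C\sqrt T$ for $\theta\ge1$. If the limit superior were zero, the policy would have worst-case regret $O(\sqrt T\log T)$ and $R_0(\pi,T)=o(\log^2T/\log\log T)$. This contradicts Theorem 6(b). ∎

## Appendix C Proofs from Section 6

*Proof of Theorem 8.* Fix $\theta$, $T$ and a stage $\ell$, and write $f=f_\theta(T)$. Generate in advance an independent infinite reward sequence for each store and arm. The stores reveal prefixes of these sequences.

Let $Z_{i,H}$ be the sum of the gaps in the complete run of $A_H$ on the sequences and seed of store $i$. For fixed $H$, these $K\ell$ variables are independent and nonnegative, with mean at most $f_\theta(H)$. Let $Z_H^*$ be the $\ell$-th largest of them.

Suppose the $u$-th batch on arm $a$ is chosen using horizon $H$. That arm received at least $\ell$ votes, so at least $\ell$ simulations requested its $u$-th reward. Hence
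$$u\,\Delta_\theta(a)\le Z_H^*.\tag{8}$$

The stage uses $2^\ell$ values of $H$, and batches begun by time $T$ use only values $H<2T$. Let $M$ be the maximum of $Z_H^*$ over the stage's values $H<2T$. Regularity gives $f_\theta(H)\le2f$ for these values. By independence, Markov's inequality and a union bound,
$$\mathbb P(M>x)\le2^\ell\binom{K\ell}{\ell}\left(\frac{2f}x\right)^\ell\le\left(\frac{4eKf}x\right)^\ell.$$
Since $\ell\ge2$, integration gives $\mathbb EM\le8eKf$.

There are $K$ arms and each batch has $K\ell$ pulls. By (8), the stage contributes at most $K^2\ell\,\mathbb EM\le8eK^3\ell f$ to the regret at time $T$.

Stage lengths are deterministic. If a stage $\ell\ge4$ begins by time $T$, the preceding stage has finished, so $T\ge2^{2^{\ell/2}}$. Every stage begun by time $T$ thus has $\ell\le2\log_2\log_2(T+3)$. These values of $\ell$ sum to at most $4\log_2\log_2(T+3)$, and adding the stage bounds proves the theorem. ∎
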